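# Normality of Euler-Lagrange Conditions at a Corner: the Exact Condition on a Regular Left End-Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems with a free right end-point, a convex (or prox-regular) state constraint, and bounded, autonomous, Lipschitz velocity sets satisfying the classical inward pointing condition. The costs are Lipschitz in the state and the velocity, and measurable in time. We ask how much freedom the initial state needs at a corner of the state constraint for the Euler-Lagrange condition to hold in normal form, for all such dynamics and costs. When the set of feasible initial states is Clarke regular, we show that this happens if and only if those exposed faces of the tangent cone to the state constraint which contain the tangent cone to the initial set form a chain. In the same setting we characterize the validity of linear $W^{1,1}$ distance estimates. The two conditions differ. An example exhibits a vertex at which normality always holds, although linear estimates fail there and normality can fail at every other point of the initial set.

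*Keywords:* Optimal control, state constraints, normality, distance estimates, exposed faces

## 1. Introduction

We are concerned with the problem

$$(P)\quad\begin{cases}\text{Minimize } J(x):=g(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt\\ \text{over } x\in W^{1,1}([0,T];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(x(t))\ \text{ a.e.},\qquad x(t)\in A\ \text{ for all }t,\qquad x(0)\in E_0,\end{cases}$$

where $A$ and $E_0$ are closed subsets of $\mathbb R^n$. Solutions of the differential inclusion are called $F$-trajectories, and are *feasible* if they meet the other two constraints. A *$W^{1,1}$ local minimizer* is a feasible arc $\bar x$ which minimizes $J$ among the feasible arcs in a $W^{1,1}$ neighborhood of $\bar x$. We write $E:=E_0\cap A$ and $x_0:=\bar x(0)$. The necessary conditions hold in *normal form* if they can be satisfied with cost multiplier $1$.

If $x_0\in\partial A$, the necessary conditions may admit only trivial multipliers, as in the example of Dubovitskii reported in [1]. One way to exclude this uses the regularity of the Hamiltonian, and requires data which are Lipschitz, or of bounded variation, in time [1], [11]. Another imposes constraint qualifications involving the velocity of the minimizer, or tangents to the velocity set [6], [7], [8], [10]. A third, introduced in [12], penalizes the state constraint by means of a linear estimate on the distance to the feasible trajectories.

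For $(P)$ this estimate is needed in the $W^{1,1}$ norm. Under the classical inward pointing condition it fails when the initial state is fixed at a corner [2]. The best general bound for convex $A$ is then of order $\varepsilon|\log\varepsilon|$, where $\varepsilon$ is the constraint violation [5]. Bettiol and Facchi [3] recovered the linear estimate for convex $A$ when the initial state avoids the corners or is entirely free.

The work closest to ours is that of Bettiol, Khalil and Vinter [4]. For convex $A$ they prove normality provided that

$$x_0\in\operatorname{int}A\ \text{ or }\ \partial A\text{ is }C^{1,1}\text{ near }x_0,\qquad\text{or else}\qquad \operatorname{int}T^C_E(x_0)\ne\emptyset. \tag{1}$$

At a corner, (1) excludes every initial set of lower dimension, and in particular every initial set contained in $\partial A$. This suggests a question: *for exactly which pairs $(A,E_0)$ does inward pointing guarantee normality?*

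We answer it when $A$ is prox-regular and $E$ is Clarke regular at $x_0$. The condition is that the exposed faces of $T_A(x_0)$ containing $T_E(x_0)$ be totally ordered by inclusion (Corollary 2.3). For smooth inequality constraints with independent active gradients, it says that *at most one active constraint is tangent to $E$*. Thus a segment issuing from the vertex of an octant suffices if it runs inside a facet, but not if it runs along an edge.

In the same setting we determine when linear $W^{1,1}$ estimates hold for all dynamics (Theorems 3.1 and 3.2). That condition is strictly stronger, so linear estimates do not reach the threshold for normality. We replace them by an estimate which interpolates between those of [4] and [5]. Our sufficient conditions do not require regularity of $E$, but we do not obtain a characterization without it.

The penalization argument follows [12] and [4]. The use of Ekeland's principle to prove distance estimates goes back to Ioffe [9]. The logarithmic bound in Lemma 4.2 is a dual counterpart of the estimate in [5], and our counterexample builds on the zigzag arcs of [2]. The main new ingredient is Lemma 4.3, which locates the directions in which multipliers can blow up.

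**Notation.** $\mathbb B$ is the closed unit ball, $d_A$ the distance to $A$, and $Y^*$ the polar cone of $Y$. The contingent, Clarke tangent and limiting normal cones are written $T_E$, $T_E^C$ and $N_E$, so that $T_E^C=(N_E)^*$. The limiting subdifferential is written $\partial$. The set $E$ is *regular* at $x_0$ if $T_E(x_0)=T_E^C(x_0)$, and then $N_E(x_0)=T_E(x_0)^*$. Convex sets are regular. See [13], [14] for these notions. For an arc $x$ we put

$$\|x\|:=\|x\|_{L^\infty}+\|\dot x\|_{L^1},\qquad D(x):=\max_{t\in[0,T]}d_A(x(t)).$$

## 2. Main results

The following hypotheses refer to a feasible arc $\bar x$ and to positive constants $\delta,c,k_F,k_L$.

**(H1)** $A$ is closed and prox-regular: for each $R>0$ there is $r>0$ such that
$$\xi\cdot(y-x)\le \tfrac{1}{2r}|\xi|\,|y-x|^2\qquad\text{for all }x\in A\cap R\mathbb B,\ \xi\in N_A(x),\ y\in A.$$

**(H2)** $F$ has closed non-empty values. For all $t$ and all $x,y\in\bar x(t)+\delta\mathbb B$, we have $F(x)\subset c\mathbb B$ and $F(x)\subset F(y)+k_F|x-y|\mathbb B$.

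**(H3)** $\operatorname{co}F(\bar x(t))\cap\operatorname{int}T^C_A(\bar x(t))\neq\emptyset$ for all $t$.

**(H4)** $g$ is Lipschitz near $(\bar x(0),\bar x(T))$. The function $L$ is measurable in $t$, integrable along $\bar x$, and $k_L$-Lipschitz in $(x,v)$ on $(\bar x(t)+\delta\mathbb B)\times\mathbb R^n$.

Hypothesis (H1) covers closed convex sets, as well as sets defined by finitely many $C^{1,1}$ inequalities with positively linearly independent active gradients. It implies that $A$ is regular at each of its points. We write

$$\mathcal T:=T_A(x_0),\qquad \mathcal N:=N_A(x_0)=\mathcal T^*,\qquad \mathcal T_\xi:=\{w\in\mathcal T:\xi\cdot w=0\}\quad(\xi\in\mathcal N).$$

The cones $\mathcal T_\xi$ are the *exposed faces* of $\mathcal T$, and include $\mathcal T_0=\mathcal T$. Note that $T_E(x_0)\subset\mathcal T$. We introduce two conditions on $(A,E,x_0)$.

**(ER)** Every non-zero vector of $\mathcal N\cap(-N_E(x_0))$ generates an extreme ray of $\mathcal N$.

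**(CF)** The exposed faces of $\mathcal T$ which contain $T^C_E(x_0)$ form a chain under inclusion.

**Theorem 2.1.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for $(P)$, and assume (H1)–(H4).*

*(a) If (ER) holds, there exist $p\in W^{1,1}([0,T];\mathbb R^n)$ and a finite $\mathbb R^n$-valued Borel measure $\nu$ on $[0,T]$ such that, with $q(t):=p(t)+\nu([0,t])$:*

*(i) $\int\xi(t)\cdot d\nu(t)\le0$ for every continuous function $\xi$ with $\xi(t)\in T_A^C(\bar x(t))$ for all $t$;*

*(ii) $\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))+N_{\operatorname{Gr}F}(\bar x(t),\dot{\bar x}(t))\}$ a.e.;*

*(iii) $(p(0),-q(T))\in\partial g(x_0,\bar x(T))+N_E(x_0)\times\{0\}$;*

*(iv) $q(t)\cdot\dot{\bar x}(t)-L(t,\bar x(t),\dot{\bar x}(t))=\max_{v\in F(\bar x(t))}\{q(t)\cdot v-L(t,\bar x(t),v)\}$ a.e.*

*(b) If (CF) holds, the same is true with $N_E(x_0)$ replaced in (iii) by the Clarke normal cone $T_E^C(x_0)^*$. The two cones coincide if $E$ is regular at $x_0$.*

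**Theorem 2.2.** *Assume (H1), and let $x_0\in E$ satisfy $\operatorname{int}\mathcal T\ne\emptyset$. Suppose that $T_E(x_0)$ lies in two exposed faces of $\mathcal T$, neither of which contains the other. Then there exist a constant compact convex velocity set $F$ with $0\in\operatorname{int}F$, costs $g$ and $L$, and a global minimizer $\bar x$ for $(P)$ with $\bar x(0)=x_0$, such that (H2)–(H4) hold and no function $q$ of bounded variation satisfies (iv).*

Together these theorems give the characterization.

**Corollary 2.3.** *Assume (H1), $\operatorname{int}\mathcal T\neq\emptyset$, and that $E$ is regular at $x_0$. The following are equivalent.*

*(a) Conditions (i)–(iv) can be satisfied for all $F,g,L$ and all $W^{1,1}$ local minimizers starting at $x_0$ for which (H2)–(H4) hold.*

*(b) Condition (CF) holds.*

**Remark 2.4.** (a) Put $\mathcal G:=\mathcal N\cap T^C_E(x_0)^\perp$, which is a face of $\mathcal N$. A vector of $\mathcal N$ is non-positive on $T_E^C(x_0)$, and a vector of $-N_E(x_0)$ is non-negative there. Hence

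$$\mathcal N\cap(-N_E(x_0))\subset\mathcal G, \tag{2}$$

with equality if $E$ is regular at $x_0$. The faces appearing in (CF) are the $\mathcal T_\xi$ with $\xi\in\mathcal G$. Thus $\dim\mathcal G\le1$ implies both (ER) and (CF). For regular $E$, it is equivalent to (ER).

(b) The two alternatives in (1) give $\dim\mathcal N\le1$ and $\mathcal G=\{0\}$ respectively. So Theorem 2.1(a) contains [4, Theorem 2.1].

(c) Let $A=\{h_j\le0,\ j=1,\dots,l\}$, with $C^{1,1}$ functions whose active gradients are linearly independent, and let $E$ be regular. Then $\mathcal G$ is generated by the active gradients orthogonal to $T_E(x_0)$. Both (ER) and (CF) say that there is at most one such gradient.

(d) The example in [4, Section 6] shows that degenerate multipliers can appear when (1) fails. Its minimizer, however, minimizes the integrand pointwise, so $p=0$, $\nu=0$ is also a normal multiplier. In Theorem 2.2 there is no normal multiplier.

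## 3. $W^{1,1}$ estimates

**Theorem 3.1.** *Let $\bar x$ be feasible, and assume (H1)–(H3) and one of (ER), (CF). Then there are $\theta,K>0$ with the following property. For each $F$-trajectory $\hat x$ with $\hat x(0)\in E$, $\|\hat x-\bar x\|\le\theta$ and $\varepsilon:=D(\hat x)>0$, there is a feasible arc $x$ (so $x(0)\in E$) such that*

$$\|x-\hat x\|\le K\varepsilon\qquad\text{under (ER)},\tag{3}$$

$$\|x-\hat x\|\le K\varepsilon\Big(1+\log\Big(1+\frac{|\hat x(0)-x_0|}{\varepsilon}\Big)\Big)\qquad\text{under (CF)}.\tag{4}$$

For regular $E$, neither hypothesis can be weakened.

**Theorem 3.2.** *Assume (H1), $\operatorname{int}\mathcal T\ne\emptyset$, and that $E$ is regular at $x_0$.*

*(a) If (CF) fails, then for the data $F,\bar x$ of Theorem 2.2 there are no $\theta,K$ for which (4) is valid, even for arcs with $\hat x(0)=x_0$.*

*(b) If (ER) fails, there is a constant compact convex $F$ with $0\in\operatorname{int}F$ such that, for $\bar x\equiv x_0$, there are no $\theta,K$ for which (3) is valid.*

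Theorem 2.1 is proved in Section 4, and the other three theorems in Section 5.

## 4. Proof of Theorem 2.1

Steps 1–3 use only (H1)–(H3) and the feasibility of $\bar x$. They will also serve to prove Theorem 3.1, which is first invoked in Step 4. Take $r$ from (H1) with $R=\|\bar x\|_{L^\infty}+\delta$, and fix $0<\theta_0<\frac12\min\{r,\delta\}$.

**Step 1. Multipliers for penalized problems.** We use the following case of [14, Theorem 10.3.1]. Let $X$ be a $W^{1,1}$ local minimizer of a locally Lipschitz cost $\tilde g(X(0),X(T))$, subject to $\dot X\in G(t,X)$, $(X(0),X(T))\in\mathcal C$ and $\tilde h(X(t))\le0$. Here $\mathcal C$ is closed and $\tilde h$ is Lipschitz. The multifunction $G$ has closed non-empty values, is measurable in $t$, and is uniformly Lipschitz in the state near $X(t)$.

Then there are $\lambda\ge0$, an arc $P$ and a measure $\mu\ge0$ carried by $\{t:\tilde h(X(t))=0\}$, not all zero, and a selection $\tilde\gamma(t)\in\operatorname{co}\partial\tilde h(X(t))$, such that $Q(t):=P(t)+\int_{[0,t]}\tilde\gamma\,d\mu$ satisfies

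$$\dot P\in\operatorname{co}\{\eta:(\eta,Q)\in N_{\operatorname{Gr}G(t,\cdot)}(X,\dot X)\},\qquad Q\cdot\dot X=\max_{V\in G(t,X)}Q\cdot V\qquad\text{a.e.},$$

and $(P(0),-Q(T))\in\lambda\partial\tilde g+N_{\mathcal C}$.

**Lemma 4.1.** *Let $E'\subset A$ be closed. Let $x$, with $\|x-\bar x\|_{L^\infty}\le\theta_0$, be a $W^{1,1}$ local minimizer of*
$$\Gamma(y(0),y(T),D(y))+\int_0^TL'(t,y,\dot y)\,dt$$
*over the $F$-trajectories $y$ with $y(0)\in E'$. Put $\varepsilon:=D(x)$. Assume that $L'$ is as in (H4), and that near $(x(0),x(T),\varepsilon)$ the function $\Gamma$ is Lipschitz and non-decreasing in its last variable.*

*Then there are an arc $p$, a finite measure $\mu\ge0$, a Borel function $\gamma$ and $(\alpha,\beta,m)\in\partial\Gamma(x(0),x(T),\varepsilon)$ such that $p$ and $q(t):=p(t)+\int_{[0,t]}\gamma\,d\mu$ satisfy (ii) and (iv) for $(x,L')$, and*

$$d_A(x(t))=\varepsilon,\quad|\gamma(t)|=1,\quad x(t)-\varepsilon\gamma(t)\in A,\quad\gamma(t)\in N_A(x(t)-\varepsilon\gamma(t))\qquad\mu\text{-a.e.},\tag{5}$$

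$$p(0)\in\alpha+N_{E'}(x(0)),\qquad q(T)=-\beta,\qquad \mu([0,T])=m\ \text{ if }\varepsilon>0.\tag{6}$$

*Proof.* Add scalar states $e,z$ with $\dot e=0$, $\dot z=L'(t,y,\dot y)$, $e(0)$ free and $z(0)=0$. Minimize $\Gamma(y(0),y(T),e(T))+z(T)$ subject to $d_A(y)-e\le0$. By the monotonicity of $\Gamma$, the choice $y=x$, $e\equiv\varepsilon$ is locally optimal, and the quoted theorem applies.

The costates of $e$ and $z$ are constant, equal to $0$ and $-\lambda$. The transversality condition for $e(T)$ gives $\mu([0,T])=\lambda m$. By the sum rule, the adjoint inclusion gives (ii) with $\lambda\partial L'$ in place of $\partial L$. In particular

$$|\dot p|\le k_F|q|+\lambda(1+k_F)k_{L'}.\tag{7}$$

If $\lambda=0$, then $\mu=0$ and $q(T)=0$, so $p=0$ by (7). This is excluded, and we may take $\lambda=1$.

It remains to check (5). By (H1), a unit normal $\gamma$ at a point $a\in A\cap R\mathbb B$ satisfies

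$$A\cap(a+r\gamma+r\operatorname{int}\mathbb B)=\emptyset.\tag{8}$$

If $\varepsilon>0$, it follows that for $\mu$-a.e. $t$ the point $x(t)$ has a unique projection $a$ on $A$, and $\partial d_A(x(t))=\{(x(t)-a)/\varepsilon\}$. If $\varepsilon=0$, then $\gamma(t)\in N_A(x(t))\cap\mathbb B$, and we replace $(\gamma,\mu)$ by $(\gamma/|\gamma|,|\gamma|\mu)$. $\square$

**Step 2. Estimates for extremals.** Given $\Lambda>0$, call $(x,p,\mu,\gamma)$ a *$\Lambda$-extremal* if:

- $x$ is an $F$-trajectory with $x(0)\in A$, and $p\in W^{1,1}$;
- $\mu\ge0$ is finite, $\mu(\{0\})=0$, and (5) holds with $\varepsilon=D(x)$;
- the function $q(t):=p(t)+\int_{(0,t]}\gamma\,d\mu$ satisfies $|q(T)|\le\Lambda$ and, a.e.,

$$|\dot p|\le\Lambda(1+|q|),\qquad q\cdot(v-\dot x)\le\Lambda\quad\text{for all }v\in\operatorname{co}F(x(t)).$$

To such an extremal we attach

$$M(t):=1+\mu((t,T]),\qquad w(t):=\frac{x(t)-x(0)}{t}.$$

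**Lemma 4.2.** *For each $\Lambda$ there are $\theta_1\in(0,\theta_0]$, $h\in(0,T]$ and $\rho,C>0$ such that every $\Lambda$-extremal with $\|x-\bar x\|_{L^\infty}\le\theta_1$ satisfies*

$$|q(t)|\le CM(t),\qquad\int s\,d\mu(s)\le C,\qquad\Big|q(t)+\int_{(t,T]}\gamma\,d\mu\Big|\le C\qquad(0\le t\le T),\tag{9}$$

$$q(t)\cdot w(t)\ge\rho M(t)-C\qquad(0<t\le h),\tag{10}$$

$$M(t)\le C\big(M(t')+\log(t'/t)\big)\qquad(0<t\le t'\le h).\tag{11}$$

*Proof.* Constants $C$ are independent of the extremal. Gronwall's inequality, applied backward from $T$, gives $|q|\le CM$ and $|\dot p|\le CM$.

For $\mu$-a.e. $t$ and all $s$, relations (5), (8) and $d_A(x(s))\le\varepsilon$ give $|x(s)-x(t)-(r-\varepsilon)\gamma(t)|\ge r-\varepsilon$. Squaring, and using $\varepsilon\le r/2$, we get

$$\gamma(t)\cdot(x(t)-x(s))\ge-c^2(t-s)^2/r.\tag{12}$$

Next use (H2), (H3), the closedness of the graph of $N_A$, and a finite covering of $[0,T]$. They yield $\rho,h,\theta_1>0$ such that for each $t_0$ there is $v\in\operatorname{co}F(x(t_0))$ with

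$$\gamma(t)\cdot v\le-\rho\qquad\text{for }\mu\text{-a.e. }t\in[t_0,t_0+h].$$

We may assume $ch\le\delta/2$. Then $v$ is within $k_Fc(t-t_0)$ of $\operatorname{co}F(x(t))$ on this interval.

Put $\psi(t):=q(t)\cdot\big(x(t)-x(t_0)-(t-t_0)v\big)$, and let $t_0<t_1\le\min\{t_0+h,T\}$. The product rule and (12) give

$$\psi(t_1)\ge-\Lambda(t_1-t_0)-C\int_{t_0}^{t_1}(t-t_0)M(t)\,dt+\int_{(t_0,t_1]}\big(\rho(t-t_0)-C(t-t_0)^2\big)\,d\mu.$$

By Fubini's theorem, the first integral equals $\frac12(t_1-t_0)^2M(t_1)+\frac12\int_{(t_0,t_1]}(t-t_0)^2d\mu$. After reducing $h$ we therefore have

$$\psi(t_1)\ge\frac\rho2\int_{(t_0,t_1]}(t-t_0)\,d\mu-\Lambda(t_1-t_0)-C(t_1-t_0)^2M(t_1).\tag{13}$$

Since also $\psi(t_1)\le C(t_1-t_0)M(t_1)$, we deduce

$$\int_{(t_0,t_1]}(t-t_0)\,d\mu\le C(t_1-t_0)M(t_1).\tag{14}$$

With $t_0=t_1-h$, this gives $M(t_1-h/2)\le CM(t_1)$ for $t_1\in[h,T]$. Starting from $M(T)=1$, we reach $M(h)\le C$ in a fixed number of steps. Now (14) on $(0,h]$ gives $\int s\,d\mu\le C$. Consequently

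$$tM(t)\le\int_0^TM\,ds\le C,\qquad\|\dot p\|_{L^1}\le C,$$

and (9) follows.

Take $t_0=0$ and $t_1=t\le h$ in (13). This gives $q(t)\cdot(w(t)-v)\ge-C$. By (9) and $M(h)\le C$, we have $q(t)\cdot v\ge\rho M(t)-C$. Adding proves (10).

Finally, $w(s)$ is within $k_Fcs$ of $\operatorname{co}F(x(s))$, and $\dot w=(\dot x-w)/s$. Hence $q\cdot\dot w\ge-\Lambda/s-CM(s)$. Moreover $\gamma\cdot w\ge-Cs$ holds $\mu$-a.e., by (12). Integrating $d(q\cdot w)$ over $(t,t']$, we obtain

$$q(t)\cdot w(t)\le q(t')\cdot w(t')+\Lambda\log(t'/t)+C.$$

With (9) and (10), this proves (11). $\square$

**Step 3. Directions of blow-up.**

**Lemma 4.3.** *Let $(x_i,p_i,\mu_i,\gamma_i)$ be $\Lambda$-extremals such that $x_i\to\bar x$ uniformly, $m_i:=M_i(0)\to\infty$ and $-p_i(0)/m_i\to\xi$.*

*(a) The vector $\xi$ belongs to $\mathcal N\setminus\{0\}$ and does not generate an extreme ray of $\mathcal N$.*

*(b) Suppose in addition that there are $t_i\in[0,h]$ and $\eta_i\downarrow0$ with*
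$$\liminf_i M_i(t_i)/m_i>0,\qquad|x_i(0)-x_0|+D(x_i)\le\eta_it_i.\tag{15}$$
*Then the exposed faces of $\mathcal T$ containing $\mathcal T_\xi$ do not form a chain.*

*Proof.* For (a), set $t_i=0$. Put $\zeta_i(s):=m_i^{-1}\int_{(s,T]}\gamma_i\,d\mu_i$. By (9), $\zeta_i+q_i/m_i\to0$ uniformly, so $\zeta_i(0)\to\xi$.

Also by (9), the measures $\mu_i/m_i$ concentrate at $0$. As $N_A$ has closed graph, it follows that $m_i^{-1}\int d_{\mathcal N}(\gamma_i)\,d\mu_i\to0$. Since $d_{\mathcal N}$ is sublinear,

$$\sup_{0\le s\le s'\le T}d_{\mathcal N}\big(\zeta_i(s)-\zeta_i(s')\big)\to0.\tag{16}$$

Let $\sigma_i$ be the image of $m_i^{-1}\mu_i|_{(t_i,h]}$ under the map

$$s\mapsto\big(s,\ \gamma_i(s),\ w_i(s),\ \zeta_i(s),\ M_i(s)/m_i\big).$$

These measures live in a fixed compact set. Their masses are at most $1$ and, for large $i$, bounded away from $0$. Along a subsequence they converge weakly to a measure $\sigma\ne0$, in variables which we call $(s,\gamma,w,\zeta,\tau)$. Set

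$$\xi':=\int\gamma\,d\sigma=\lim_i\zeta_i(t_i).$$

By (16), $\xi'\in\mathcal N$ and $\xi-\xi'\in\mathcal N$. On $\operatorname{supp}\sigma$ we have $s=0$, because $\int s\,d\sigma=0$. Each point of $\operatorname{supp}\sigma$ is a limit of values of the above maps at times where (5) and (12) hold. Thus (5), (10), (12) and (16) give, on $\operatorname{supp}\sigma$,

$$|\gamma|=1,\qquad\gamma,\ \zeta,\ \xi'-\zeta\in\mathcal N,\qquad\gamma\cdot w\ge0,\qquad\zeta\cdot w\le-\rho\tau.\tag{17}$$

We claim that $\tau>0$ $\sigma$-a.e. For $a>0$, the set $I:=\{s\in(t_i,h]:M_i(s)<am_i\}$ is either empty or an interval ending at $h$. For $s\in I$, (11) gives

$$\mu_i([s,h])\le M_i(s/2)\le CM_i(s)\le Cam_i.$$

Hence $\sigma_i(\{\tau<a\})\le Ca$. As $\{\tau<a\}$ is open, the same bound holds for $\sigma$, and the claim follows. Therefore

$$\zeta\cdot w<0\le\gamma\cdot w\qquad\sigma\text{-a.e.}\tag{18}$$

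(a) Here $\xi'=\xi$. The cone $\mathcal N$ is pointed, by (H3). So if the assertion fails, $\mathbb R_+\xi$ is a face of $\mathcal N$. By (17), this face contains $\zeta$ at every point of $\operatorname{supp}\sigma$. It also contains $\int_B\gamma\,d\sigma$ for every Borel set $B$, and hence contains $\gamma$ $\sigma$-a.e. Thus $\zeta=|\zeta|\gamma$ $\sigma$-a.e., contrary to (18).

(b) For $s>t_i$, (15) gives $d_A(x_0+sw_i(s))\le\eta_is$. Hence $w\in\mathcal T$ on $\operatorname{supp}\sigma$. By (17) and (18),

$$\gamma\cdot w=0,\qquad\xi'\cdot w\le\zeta\cdot w<0\qquad\sigma\text{-a.e.}$$

If $e\in\mathcal T_{\xi'}$, the continuous function $\gamma\cdot e$ is non-positive on $\operatorname{supp}\sigma$ and has integral zero, so it vanishes there. We conclude that

$$\mathcal T_\xi\subset\mathcal T_{\xi'}\subsetneq\mathcal T_\gamma\qquad\sigma\text{-a.e.}$$

Suppose that the exposed faces containing $\mathcal T_\xi$ form a chain. The chain is finite, since distinct nested faces have different dimensions. It therefore has a smallest member $\Phi$ strictly containing $\mathcal T_{\xi'}$, and $\Phi\subset\mathcal T_\gamma$ $\sigma$-a.e. For $e\in\Phi$ we get $\xi'\cdot e=\int\gamma\cdot e\,d\sigma=0$. Thus $\Phi\subset\mathcal T_{\xi'}$, a contradiction. $\square$

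**Step 4. The case (ER).** Let $K_J$ be a Lipschitz constant of $J$ near $\bar x$. For $\hat x$ close enough to $\bar x$, the feasible arc $x$ in (3) is also close to $\bar x$. Hence

$$J(\bar x)\le J(x)\le J(\hat x)+K_JKD(\hat x).$$

So $\bar x$ locally minimizes $J+K_JKD$ over the $F$-trajectories starting in $E$. Lemma 4.1 gives (i)–(iv), with $d\nu=\gamma\,d\mu$.

**Step 5. The case (CF).** For $0<\eta\le1$ and $u\ge0$ we have $\log(1+u)\le\eta u+\log(1/\eta)$. Arguing as in Step 4 with (4), we find for each integer $i\ge1$ a constant $K_i$ such that $\bar x$ locally minimizes

$$J(x)+i^{-1}|x(0)-x_0|+K_iD(x)$$

over the $F$-trajectories starting in $E$. Apply Lemma 4.1. Remove from $\mu_i$ its atom at $0$, and add the vector $\gamma_i(0)\mu_i(\{0\})\in\mathcal N$ to $p_i$. This leaves $q_i$ unchanged. The convex cone $T_E^C(x_0)^*$ contains both $\mathcal N$ and $N_E(x_0)$, so

$$(p_i(0),-q_i(T))\in\partial g(x_0,\bar x(T))+\big(i^{-1}\mathbb B+T^C_E(x_0)^*\big)\times\{0\}.\tag{19}$$

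By (7), (iv) and (19), the $(\bar x,p_i,\mu_i,\gamma_i)$ are $\Lambda$-extremals with $\Lambda$ independent of $i$.

Suppose that $m_i=M_i(0)$ is unbounded. By (9), along a subsequence $m_i\to\infty$ and $-p_i(0)/m_i\to\xi$. Then $\xi\in\mathcal N$ by Lemma 4.3(a), and $-\xi\in T_E^C(x_0)^*$ by (19). Hence $T^C_E(x_0)\subset\mathcal T_\xi$. Since $x_i=\bar x$, condition (15) holds with $t_i=0$, and Lemma 4.3(b) contradicts (CF).

Thus the $\mu_i$ are bounded, and by (9) so are $p_i$, $\dot p_i$ and $q_i$. Along a subsequence, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, and $\mu_i$ and $\gamma_i\mu_i$ converge weakly$^*$, the latter to a measure $\nu$. Then $q_i(t)\to q(t):=p(t)+\nu([0,t])$ at $t=T$ and outside a countable set.

Conditions (i), (iv) and (19) pass to the limit directly. For a.e. $t$, the right side of (ii) is a locally bounded multifunction of $q$ with convex values and closed graph. So (ii) passes to the limit by Mazur's lemma. $\square$

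## 5. Proofs of Theorems 3.1, 2.2 and 3.2

**Proof of Theorem 3.1.** For an integer $k\ge1$, $b\ge0$ and $\varepsilon>0$, put $u:=b/(k\varepsilon)$ and

$$\Psi_k(b,\varepsilon):=k\varepsilon\quad\text{under (ER)},\qquad\Psi_k(b,\varepsilon):=k\varepsilon\,(1+\log(1+u))\quad\text{under (CF)}.$$

Set $\Psi_k(b,0):=0$. In both cases $\Psi_k$ is continuous and $0\le\Psi_k\le k\varepsilon+b$. For $\varepsilon>0$ it is smooth, with $0\le\partial_b\Psi_k\le1$ and $\partial_\varepsilon\Psi_k\ge k$. In the second case

$$\partial_\varepsilon\Psi_k=k\Big(\log(1+u)+\frac1{1+u}\Big)\ge k\log(1+u).\tag{20}$$

Let $\mathcal X$ be the complete metric space of $F$-trajectories $x$ with $x(0)\in E$ and $\|x-\bar x\|\le\theta_0$. Put $\Phi_k(x):=\Psi_k(|x(0)-x_0|,D(x))$. It suffices to find $k$ such that each $\hat x\in\mathcal X$ with $\|\hat x-\bar x\|\le k^{-2}$ is within distance $\Phi_k(\hat x)$ of a feasible arc. The theorem then holds with $K=k$.

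Suppose that for each $k$ some $\hat x_k$ violates this. Ekeland's principle gives $x_k\in\mathcal X$ which minimizes $\Phi_k+\|\cdot-x_k\|$ over $\mathcal X$ and satisfies

$$\|x_k-\hat x_k\|\le\Phi_k(\hat x_k)\le(k+1)k^{-2}.$$

Then $x_k\to\bar x$, and $x_k$ is not feasible. Write $\varepsilon_k:=D(x_k)>0$ and $b_k:=|x_k(0)-x_0|$. For large $k$, the arc $x_k$ locally minimizes

$$\Phi_k(y)+|y(0)-x_k(0)|+2\int_0^T|\dot y-\dot x_k|\,dt$$

over all $F$-trajectories starting in $E$. Apply Lemma 4.1. Since $d_A(x_k(t))\le ct$, the measure $\mu_k$ vanishes on $[0,\varepsilon_k/c)$. We obtain $\Lambda$-extremals, with $\Lambda$ independent of $k$, such that

$$m_k:=M_k(0)=1+\partial_\varepsilon\Psi_k(b_k,\varepsilon_k)\ge k,\qquad p_k(0)\in2\mathbb B+N_E(x_k(0)).$$

Along a subsequence, $-p_k(0)/m_k\to\xi\in-N_E(x_0)$. Under (ER), this contradicts Lemma 4.3(a).

Under (CF), Lemma 4.3(a) and (2) give $T^C_E(x_0)\subset\mathcal T_\xi$. Lemma 4.3(b) will yield a contradiction once (15) is verified. Put

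$$s_k:=b_k+\varepsilon_k,\qquad R_k:=\min\{m_k,s_k^{-1/2}\},\qquad t_k:=R_ks_k.$$

Then $t_k\to0$ and $s_k/t_k\to0$, which is the second requirement in (15). By (20),

$$\log\frac{s_k}{\varepsilon_k}\le\log k+\log\Big(1+\frac{b_k}{k\varepsilon_k}\Big)\le\log m_k+\frac{m_k}{k}=o(m_k).$$

Hence (11) gives, for large $k$,

$$m_k=M_k\Big(\frac{\varepsilon_k}{2c}\Big)\le C\Big(M_k(t_k)+\log\frac{2cR_ks_k}{\varepsilon_k}\Big)\le CM_k(t_k)+o(m_k).$$

This is the first requirement. $\square$

**Proof of Theorem 2.2.** We may assume that $x_0=0$. Let $\mathcal T_{\xi_1}$ and $\mathcal T_{\xi_2}$ be the two faces, and put $\xi:=\xi_1+\xi_2$. Choose

$$w_0\in\operatorname{int}\mathcal T,\qquad w_1\in\mathcal T_{\xi_1}\setminus\mathcal T_{\xi_2},\qquad w_2\in\mathcal T_{\xi_2}\setminus\mathcal T_{\xi_1},$$

scaled so that $\xi\cdot w_j=-1$ for $j=0,1,2$. The vector $d:=w_1-w_2$ satisfies $\xi_1\cdot d=1$, $\xi_2\cdot d=-1$ and $\xi\cdot d=0$.

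**Step 1. Contact points.** Fix $j\in\{1,2\}$, and let $y(s)$ be a projection of $s(w_j+\xi_j)$ on $A$. The vector $\gamma(s):=w_j+\xi_j-y(s)/s$ is normal to $A$ at $y(s)$. As $w_j\in T^C_A(0)$, we have $|\gamma(s)|\le|\xi_j|+o(1)$ as $s\downarrow0$. Every cluster point $z$ of $y(s)/s$ lies in $\mathcal T$, and so satisfies

$$|\xi_j|^2\ge|w_j+\xi_j-z|^2\ge|w_j-z|^2+|\xi_j|^2.$$

Thus $y(s)/s\to w_j$ and $\gamma(s)\to\xi_j$.

Let $j(k)$ be $1$ for odd $k$ and $2$ for even $k$, and put $W:=1+\max_j|w_j|$. We can choose successively $y_k\in A$ and $\gamma_k\in N_A(y_k)$, for $k\ge1$, so that the numbers $t_k:=-\xi\cdot y_k$ satisfy

$$0<t_{k+1}\le t_k/4,\qquad|y_k|\le Wt_k,\qquad|\gamma_k-\xi_{j(k)}|\le2^{-k},$$

$$|\xi\cdot a|\le|a|/k\qquad\text{for all }a\in E\cap t_k\mathbb B.\tag{21}$$

Property (21) can be arranged because $\xi$ vanishes on $T_E(0)$. The number $t_1<T$ may be taken as small as we wish.

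**Step 2. The trajectory.** Let $\bar x(0)=0$, $\bar x(t_k)=y_k$ and $\bar x(t_k/2)=(t_k/2)w_0$. Let $\bar x$ be affine between consecutive nodes and constant on $[t_1,T]$. Then $|\dot{\bar x}|\le3W$, and $\xi\cdot\dot{\bar x}=-1$ a.e. on $(0,t_1)$. Put

$$c:=3W+1,\qquad F:=\{v:\ \xi\cdot v\ge-1,\ |v|\le c\}.$$

For small $t_1$, (H3) holds with the vector $w_0\in F$, since $w_0\in\operatorname{int}T^C_A(x)$ for all $x\in A$ near $0$.

We check that $\bar x$ stays in $A$, which is evident if $A$ is convex. Since $w_0\in\operatorname{int}T_A^C(0)$, there is $\rho>0$ such that, for small $t_1$, the ball of radius $\rho t_k$ about $b:=(t_k/2)w_0$ lies in $A$. Let $y$ be $y_k$ or $y_{k+1}$, so that $|y-b|\le2Wt_k$, and let $e$ be the unit vector from $b$ towards $y$.

Suppose that the open segment $(b,y)$ contains a point of $\partial A$, and let $\gamma$ be a unit normal there. Testing (H1) with $b+\rho t_k\gamma$ gives $\gamma\cdot e\ge\rho/(2W)-O(t_k)$. Testing it with $y$ gives $\gamma\cdot e\le O(t_k)$. These bounds are incompatible for small $t_1$, so the segment lies in $A$.

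**Step 3. The cost.** The vectors $\ell_k:=\frac k2\xi-\sum_{i\le k}\gamma_i$ satisfy $|\ell_k|\le1+\frac12|\xi_1-\xi_2|$. Put $\ell(t):=\ell_k$ on $(t_{k+1},t_k]$, and $\ell(t):=0$ elsewhere. Define

$$g(a,a'):=C_1|a|,\qquad L(t,x,v):=\ell(t)\cdot v+C_1|x-\bar x(t)|.$$

These satisfy (H4). Let $x$ be feasible, and write $a:=x(0)$ and $z:=x-\bar x$. To prove that $\bar x$ is a global minimizer for large $C_1$, it suffices to show that

$$\int_0^T\ell\cdot\dot z\,dt\ge-C\Big(|a|+\int_0^T|z|\,dt\Big),\tag{22}$$

with $C$ independent of $x$. Since $|\dot z|\le2c$, this is clear if $|a|\ge t_1$.

Otherwise take any $m\ge1$ with $|a|<t_m$. We have $\xi\cdot\dot z\ge0$ a.e. on $(0,t_1)$. Summation by parts therefore gives

$$\int_{t_{m+1}}^{t_1}\ell\cdot\dot z\,dt\ge-\sum_{k\le m}\gamma_k\cdot\big(z(t_k)-z(t_{m+1})\big)=-\sum_{k\le m}\gamma_k\cdot z(t_k)+\Big(\frac m2\xi-\ell_m\Big)\cdot z(t_{m+1}).$$

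By (21), $m\,\xi\cdot z(t_{m+1})\ge m\,\xi\cdot a\ge-|a|$. Also $|z(t_{m+1})|\le|a|+2ct_{m+1}$.

By (H1), $\gamma_k\cdot z(t_k)\le C|z(t_k)|^2$. For $k\le m$ we have $|z(t_k)|\le(1+2c)t_k$. So the interval of length $|z(t_k)|/(2+4c)$ ending at $t_k$ lies in $[t_k/2,t_k]$, and $|z|\ge|z(t_k)|/2$ on it. These intervals are disjoint, whence

$$\sum_{k\le m}|z(t_k)|^2\le(4+8c)\int_0^T|z|\,dt.$$

Altogether,

$$\int_0^T\ell\cdot\dot z\,dt\ge-C\Big(|a|+t_{m+1}+\int_0^T|z|\,dt\Big).$$

If $a\ne0$, choose $m$ with $t_{m+1}\le|a|<t_m$. If $a=0$, let $m\to\infty$. This proves (22).

**Step 4. Absence of multipliers.** For a.e. $t\in(0,t_1)$, the vectors $\dot{\bar x}(t)\pm sd$ belong to $F$ when $s$ is small. So (iv) forces $q(t)\cdot d=\ell(t)\cdot d$ a.e. on $(0,t_1)$. But

$$|(\ell_k-\ell_{k-1})\cdot d|=|\gamma_k\cdot d|\to1.$$

Hence $q$ cannot have bounded variation. $\square$

**Proof of Theorem 3.2.** (a) For arcs starting at $x_0$, estimate (4) is linear. If it held, $\bar x$ would locally minimize $J+K_JKD$ over the $F$-trajectories starting at $x_0$, with $J$ the cost of Theorem 2.2. Lemma 4.1 with $E'=\{x_0\}$ would then give a function $q$ of bounded variation satisfying (iv), which is impossible.

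(b) Let $F$ be constant, compact and convex, with $0\in\operatorname{int}F$. We first show that if (3) holds near $\bar x\equiv x_0$, then it holds for the pair of cones $(\mathcal T,T_E(x_0))$, with the same $K$, for *every* $F$-trajectory $\hat y$ starting in $T_E(x_0)$.

Choose $a_\lambda\in E$ with $(a_\lambda-x_0)/\lambda\to\hat y(0)$ as $\lambda\downarrow0$, and put

$$\hat x_\lambda(t):=a_\lambda+\lambda\big(\hat y(\min\{t/\lambda,T\})-\hat y(0)\big).$$

These are $F$-trajectories with $\|\hat x_\lambda-x_0\|=O(\lambda)$. Since $\mathcal T=T^C_A(x_0)$,

$$\limsup_{\lambda\downarrow0}D(\hat x_\lambda)/\lambda\le\max_td_{\mathcal T}(\hat y(t)).$$

Take feasible arcs $x_\lambda$ with $\|x_\lambda-\hat x_\lambda\|\le KD(\hat x_\lambda)$. Along a subsequence, the arcs $s\mapsto(x_\lambda(\lambda s)-x_0)/\lambda$ converge uniformly on $[0,T]$ to an $F$-trajectory $y$, which lies in $\mathcal T$ and starts in $T_E(x_0)$. By lower semicontinuity of the norm, $\|y-\hat y\|\le K\max_td_{\mathcal T}(\hat y(t))$, as asserted.

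Apply this argument a second time, to the convex pair $(\mathcal T,T_E(x_0))$ at a point $e$ of the relative interior of $T_E(x_0)$. The linear estimate, for all trajectories, passes to

$$A':=T_{\mathcal T}(e),\qquad E':=\operatorname{span}T_E(x_0).$$

These sets do not depend on $F$, and $N_{A'}(0)=\mathcal N\cap e^\perp=\mathcal G$.

If (ER) fails, the pointed cone $\mathcal G$ has dimension at least $2$. By Straszewicz's theorem, applied to a compact base, it has two distinct exposed rays $\mathbb R_+\xi_1$ and $\mathbb R_+\xi_2$. Vectors $w_1,w_2\in\mathcal G^*=A'$ exposing them satisfy $\xi_j\cdot w_j=0$, and $\xi_i\cdot w_j<0$ for $i\ne j$. So the faces $A'\cap\xi_1^\perp$ and $A'\cap\xi_2^\perp$ are not nested, and both contain $E'$.

Part (a), applied to $(A',E',0)$, provides an $F$ for which the linear estimate fails for $(A',E')$. For this $F$ it therefore fails for $(A,E)$ near $\bar x\equiv x_0$. $\square$

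## 6. Examples

**Example 6.1 (Normality without linear estimates).** In $\mathbb R^3$, take

$$A:=\Big\{x:\ \sqrt{(|x_1|+x_3)^2+x_2^2}\le\sqrt2\,x_3\Big\},\qquad e:=(0,1,1),\qquad E_0:=\mathbb R_+e.$$

The section $x_3=1$ of the convex cone $A$ is a lens, the intersection of two discs. The ray $E_0$ passes through one of the two vertices of the lens.

Since the lens is strictly convex, the only exposed faces of $A$ containing $e$ are $E_0$ and $A$. So (CF) holds at the origin, and every local minimizer starting there satisfies (i)–(iv), for all data obeying (H2)–(H4).

On the other hand, $\mathcal G=N_A(e)$ is two-dimensional. By Theorem 3.2(b), the linear estimate (3) fails at the origin for some $F$. At any other point of $E_0$, the tangent cone to $A$ is a wedge whose edge is the tangent line to $E_0$, and Theorem 2.2 applies. The vertex of $A$ is thus the *only* point of $E_0$ at which normality is guaranteed.

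**Example 6.2 (Irregular initial sets).** Regularity of $E$ cannot be dropped from Corollary 2.3, whether the Clarke cone or the contingent cone is used in (CF).

First let $A=\mathbb R^2_+$, $E_0=\partial A$ and $x_0=0$. Then $T^C_E(0)=\{0\}$, so (CF) fails. But $\mathcal N\cap(-N_E(0))$ is the union of the two negative half-axes. Hence (ER) holds, and normality is guaranteed.

Next let $A=\mathbb R^3_+$, and let $E_0$ be the union of the positive $x_1$- and $x_2$-half-axes, including $x_0=0$. The exposed faces containing $T_E(0)$ are $A\cap\{x_3=0\}$ and $A$, which form a chain. Let $F',L'$ and $(\bar u_1,\bar u_2)$ be the data and minimizer given by Theorem 2.2 for the pair $(\mathbb R^2_+,\{0\})$. Put $g:=0$ and

$$F:=\{(v_1,v_1,v_2):(v_1,v_2)\in F'\},\qquad L(t,x,v):=L'\big(t,(\min\{x_1,x_2\},x_3),(v_1,v_3)\big).$$

The map $x\mapsto(\min\{x_1,x_2\},x_3)$ takes feasible arcs to feasible arcs of the planar problem and preserves the cost. So $(\bar u_1,\bar u_1,\bar u_2)$ is a minimizer, and (H2)–(H4) hold along it. If a function $q$ of bounded variation satisfied (iv), then $(q_1+q_2,q_3)$ would do so for the planar problem. Normality therefore fails.
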